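# Between Base 2 and the Thermometer: Compact Codes Are Hard for Perceptrons

Claude

*Autonomous unpublished manuscript*

***Abstract*—A number with $N$ possible values can be presented to a perceptron in a long thermometer code or a short base 2 code, and the short code is reputed to be harder to learn from. This paper asks whether any code is both short and easy. For the task of learning a threshold, with $n=\log_2N$, it is shown that 1) *every* discrete code with $rn$ inputs forces $N^{c(r)}$ weight changes for large $N$, where $c(r)>0$; 2) the best exponent decreases as $r^{-\Theta(1)}$; 3) a margin of $1/\mathrm{poly}(n)$ requires $n^{2-o(1)}$ inputs, even if they are continuous; and 4) the best margin with $p$ continuous inputs is $N^{-\beta}$, where $\beta$ lies between $p^{-1/2}$ and $p^{-1/3}$ up to logarithmic factors.**

## I. Introduction

Gallant [1, Sec. II-A] suggests the thermometer code for presenting a numerical value to the pocket algorithm. He warns that shorter representations, base 2 among them, tend to make learning harder. The warning raises a question that does not appear to have been studied. Is the difficulty a defect of the familiar short codes, or does it follow from shortness itself?

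The simplest test is to learn whether a value $s$ is at least an unknown threshold $t$. Neither dimension nor margin is an obstacle by itself. Two continuous inputs separate every threshold, and sufficiently many inputs give every threshold a margin of order $1/\log N$. This paper shows that the two advantages cannot be combined.

- *Compact discrete codes:* Every code within a constant factor of the length of base 2 needs weights as large as a power of $N$ (Theorem 1). The power can be made small by appending parity bits (Theorem 3).
- *Arbitrary codes:* With $p$ inputs, the number of values that can be ordered at a given margin has exponent at most about $\sqrt p$ (Theorem 2), where volume arguments give only $p$. An exponent of about $p^{1/3}$ is attainable (Theorem 4).

Section II gives definitions and reviews earlier work. Section III states the lower bounds, Section IV constructs codes, and Section V compares the results. The lower bounds are proved in the Appendixes.

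## II. Basic Definitions

### A. Codes and Their Cost

A *code* with $p\ge2$ inputs assigns a vector $x_s\in\mathbb R^p$ to each value $s\in\{0,\dots,N-1\}$. A bias input, if present, counts among the $p$. The code is *discrete* if all entries lie in $\{+1,-1,0\}$. Throughout, $n=\log_2N$, $|\cdot|$ is Euclidean length, and $c,C$ denote positive absolute constants.

For each threshold $t\in\{0,\dots,N-1\}$, let $w_t$ be the shortest vector satisfying
$$w_t\cdot x_s\ge1\quad(s\ge t),\qquad w_t\cdot x_s\le-1\quad(s<t).$$
The *cost* of the code is the reciprocal of its margin,
$$\Gamma=\max_s|x_s|\cdot\max_t|w_t|,$$
with $\Gamma=\infty$ if some $w_t$ does not exist.

For discrete codes, cost governs learning time. Perceptron learning from zero weights makes at most $\Gamma^2$ changes [2]. Conversely, after $m$ changes the weights are integral and have squared length at most $mp$. If they classify all values correctly, they satisfy the inequalities above. Hence for some threshold *at least $\Gamma^2/p^2$ changes are needed, whatever the order of presentation*. Pocket weights are former perceptron weights, so this also holds for the pocket algorithm, with or without ratchet.

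### B. Earlier Work

The thermometer code has $p=N$ and $\Gamma=\sqrt N$. Base 2 has $p=n+1$, and its cost is a power of $N$. This is a classical large-weight phenomenon [3], [4], but such results concern one fixed representation.

With no limit on $p$, the least cost is $\Theta(n)$ [5]–[7]. Random projection retains this order with $p=O(n^3)$ [8], [9]. In the other direction, sphere packing gives $N\le(1+\Gamma)^p$ [10]. Bangachev *et al.* [9] sharpen the packing bound for sparse concepts. For thresholds, packing says nothing once $p\ge n$, so these results leave open a code as short as base 2 with cost $O(n)$.

The closest lower bound is that of Alon *et al.* [11], who place the approximate rank of the triangular matrix between $\Omega(n^2)$ and $O(n^3)$. Approximate rank requires all weighted sums to have nearly the same magnitude. A perceptron is under no such constraint, and the lower bounds below allow the magnitudes to vary freely.

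As in [5] and [7], the order of the values enters through Hilbert's inequality. If $z_1,\dots,z_m$ lie in a Euclidean space, then
$$(Tz)_i=\sum_{j\ne i}\frac{z_j}{j-i}\qquad\text{satisfies}\qquad\sum_i|(Tz)_i|^2\le\pi^2\sum_i|z_i|^2.\tag{1}$$

## III. Lower Bounds

### A. Compact Discrete Codes

*1) Applicability:* Any discrete code, however it is computed.

*2) Theory:*

**Theorem 1:** Let $r\ge2$. Every discrete code with $p\le r\log_2N$ inputs has
$$\Gamma\ \ge\ \tfrac12\,N^{c/(r^2\ln^3r)}.$$

*Proof:* See Appendix A.

*3) Comments:*

- Almost every threshold is hard. Applying the theorem to the subcode formed by any $\lceil\sqrt N\rceil$ values shows that all but $\sqrt N$ thresholds obey a bound of the same form.
- The inputs together with any frozen intermediate cells form a discrete code. Thus no choice of $O(n)$ intermediate cells in the distributed method of [1] can repair base 2.
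- The proof shows that the weighted sums must shrink geometrically as the range of values is narrowed. The only alternative is for the codewords to lose volume quickly, and integer points have little volume to lose.

### B. Arbitrary Codes

*1) Applicability:* Discrete or continuous inputs of unlimited precision.

*2) Theory:*

**Theorem 2:** Every code with $p$ inputs satisfies
$$N\ \le\ (2\Gamma)^{C\sqrt{p\ln p}}.$$

*Proof:* See Appendix B.

*3) Comments:*

- A cost of $n^{O(1)}$ requires $p=\Omega(n^2/\ln^3n)$. So does perceptron learning in time polynomial in $n$ from a discrete code.
- Thresholds in base 2 are decision lists. Hence any fixed feature map that gives all decision lists on $n$ variables an inverse polynomial margin needs $\Omega(n^2/\ln^3n)$ features.

## IV. Constructions

In this section $n$ is an integer, and digits are listed with the most significant first.

### A. Base 2 with Parity Bits

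*1) Applicability:* Inputs in $\{+1,-1\}$. An integer $k\ge1$ trades length against cost.

*2) Algorithm:* Put $m=384k^2$, and choose independent fair bits $g_{h,l}$ for $h\ge1$ and $1\le l\le m$. For a binary string $s=s_1\cdots s_n$, let
$$b_j(s)=2s_j-1,\qquad e_{j,l}(s)=(-1)^{\sum_{i<j}g_{j-i,l}\,s_i},\qquad a_j=2^{(n-j)/k}.$$
Define vectors $u_s,v_t$ with two coordinates for each pair $(j,l)$:
$$u_s(j,l)=e_{j,l}(s)\,\bigl(1,\ b_j(s)\bigr),\qquad v_t(j,l)=\frac{a_j}{m}\,e_{j,l}(t)\,\bigl(-b_j(t),\ 1\bigr).$$

*3) Theory:*

**Theorem 3:** For all $k,n\ge1$ there is a $\pm1$ code with $p=768k^2(n+1)$ and
$$\Gamma^2\le16k(n+1)N^{2/k}.$$

*Proof:* It will be shown that, for some choice of the bits,
$$v_s\cdot u_s=0,\qquad \operatorname{sign}(s-t)\,v_t\cdot u_s\ge1\ \ (s\ne t),\qquad |u_s|^2|v_t|^2\le4kn\,4^{n/k}.\tag{2}$$
The first claim is immediate. The last follows from $|u_s|^2=2mn$, $|v_t|^2=(2/m)\sum a_j^2$, and $\sum a_j^2\le k4^{n/k}$.

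Suppose $s$ and $t$ first differ at digit $i$. Put $\delta_h=s_{i+h}-t_{i+h}$, with $\delta_h=0$ beyond the last digit. Then
$$v_t\cdot u_s=2a_i\Bigl(\operatorname{sign}(s-t)+\sum_{h\ge1}\sum_{l=1}^m\frac{2^{-h/k}\delta_h}{m}\,\xi_{h,l}\Bigr),\qquad \xi_{h,l}=(-1)^{g_{h,l}+\sum_{1\le j<h}g_{h-j,l}|\delta_j|}.$$
The double sum depends on $s$ and $t$ only through $\delta$. For fixed $\delta$, the $\xi_{h,l}$ are independent fair signs.

Let $Z_q$ be the part of the double sum with $(q-1)k<h\le qk$. It depends only on $\delta_1,\dots,\delta_{qk}$, and its squared coefficients total at most $k4^{1-q}/m$. Hoeffding's inequality gives
$$\Pr\{|Z_q|>q2^{-q}/4\}\le2e^{-3q^2k}.$$
Since $\sum_q2\cdot3^{qk}e^{-3q^2k}<1$, some choice of bits avoids these events for every $q$ and $\delta$. The double sum is then at most $1/2$ in absolute value, which proves (2).

Finally, apply (2) with $n+1$ digits. Encode $s$ by $u_{2s+1}$ and use the weights $v_{2t}$ for threshold $t$. □

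*4) Comments:*

- For any $\epsilon>0$, a code of length $O(n/\epsilon^2)$ limits perceptron learning to $N^{\epsilon+o(1)}$ changes. Taking $k=n$ recovers the known orders $p=O(n^3)$ and $\Gamma=O(n)$.
- Comparing numbers through hashes of their prefixes is an idea from communication complexity [12]. The hashes here form a random convolutional tree code; compare [13].

### B. Nested Continuous Codes

*1) Applicability:* A number of continuous inputs that does not grow with $N$.

*2) Algorithm:* Start with vectors $u_a,v_a$ of length at most 1, indexed by the digits of some base. Assume $v_a\cdot u_a=0$ and $\operatorname{sign}(a-b)\,v_b\cdot u_a\ge\gamma$ for $a\ne b$. Put $\delta=\gamma/12$. For strings of digits $s_0\cdots s_{q-1}$, define
$$X_s=\sum_j\delta^ju_{s_j},\qquad f(s)=\sum_{i<j}\delta^{i+j}\,v_{s_i}\cdot u_{s_j},$$
$$Y_t=\sum_i\delta^iv_{t_i},\qquad g(t)=\sum_{i>j}\delta^{i+j}\,v_{t_i}\cdot u_{t_j}.$$
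Encode $s$ by $(X_s,f(s),1)$.

*3) Theory:*

**Theorem 4:** For all $k\ge2$ and $n\ge1$ there is a code with $p=768k^3\lceil\log_2k\rceil+2$ and
$$\Gamma\le(48k^3)^2N^{18/k}.$$

*Proof:* Expand $Y_t\cdot X_s-f(s)-g(t)$. Its $(i,j)$ term is $\delta^{i+j}$ times
$$(v_{t_i}-v_{s_i})\cdot u_{s_j}\ \ (i<j),\qquad v_{t_i}\cdot u_{s_i}\ \ (i=j),\qquad v_{t_i}\cdot(u_{s_j}-u_{t_j})\ \ (i>j).$$
The sum vanishes if $s=t$. Otherwise let $h$ be the first position at which they differ.

All terms with $\min(i,j)<h$ vanish. The $(h,h)$ term has the sign of $s-t$ and magnitude at least $\gamma\delta^{2h}$. The remaining terms total at most
$$2\delta^{2h}\bigl((1-\delta)^{-2}-1\bigr)\le\gamma\delta^{2h}/2.$$
With $\eta=\gamma\delta^{2q-2}/4$, the weights $(Y_t,-1,\eta-g(t))/\eta$ therefore solve threshold $t$. This gives $\Gamma\le4/\eta\le(12/\gamma)^{2q}$.

For the starting vectors, normalize those of (2) with $n_0=k\lceil\log_2k\rceil$ binary digits. This permits $\gamma=1/(4k^3)$. Taking $q=\lceil n/n_0\rceil$ gives the result. □

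*4) Comments:*

- With $p=O(n)$ the cost is $\exp(n^{2/3+o(1)})$. Discreteness is therefore essential in Theorem 1.
- The corrections $f$ and $g$ imitate multiplication in the Heisenberg group, where related fractal curves are known [14].

## V. Discussion

Table I collects the results. In the first two rows, $r$ or $p$ is large and fixed while $N$ grows.

**TABLE I. Bounds for the Best Codes**

| Quantity | Earlier lower bound | New lower bound | Upper bound |
|---|---|---|---|
| Cost with $rn$ discrete inputs | $\Omega(\log N)$ | $N^{c/(r^2\ln^3r)}$ | $N^{C/\sqrt r}$ |
| Cost with $p$ continuous inputs | $N^{1/p}-1$ | $N^{c/\sqrt{p\ln p}}$ | $N^{C(\ln p/p)^{1/3}}$ |
| Inputs needed for cost $n^{O(1)}$ | $\Omega(n/\ln n)$ | $\Omega(n^2/\ln^3n)$ | $O(n^3)$ |

The warning in [1] thus applies to every discrete code of length $O(\log N)$. The exact powers in Table I remain open. Raising the lower bound in the last row to $n^{3-o(1)}$ would also determine the exponent of the approximate rank studied in [11]. The constants in Section IV have not been optimized, and no practical advantage is claimed for small $N$.

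## Appendix A. Proof of Theorem 1

A lattice is *stable* if its covolume is 1 and every sublattice has covolume at least 1 in its own span. The dual of a stable lattice is stable [15]. One further published fact is needed:

*A stable lattice of rank $q$ has covering radius at most $C_0\sqrt q$, where $C_0$ is absolute.*

Regev and Stephens-Davidowitz [15, Sec. 6] prove this with $C_0$ proportional to the slicing constant, which Klartag and Lehec [16] prove to be bounded. The use of a determinant to pay for outliers in step 6 is modeled on [17].

Fix the parameters in the following order:
$$a=\frac{c}{r\ln r},\qquad \Delta=\frac{\pi(2+C_0^2)}a,\qquad B=2\ln\Delta+2,\qquad L^2=\frac Ca\ln\frac1a,\qquad k=\Bigl\lceil\frac{C'L^2}a\Bigr\rceil.$$
Here $c$ is small enough that $a\le\frac12$ and $a(B+2)p\le\frac14\ln N$. The absolute constants $C$ and $C'$ are large enough for steps 6–8. Then $k=O(r^2\ln^3r)$.

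It suffices to prove $2\Gamma\ge N^{1/(16k)}$. This is immediate unless $\sqrt N\ge4^k$ and $\Gamma<N$, so assume both.

**1)** *Let $D$ take values in $\delta\Lambda_0$, where $\Lambda_0$ is stable of rank $q$. If $\delta\ge\Delta$ and $\mathbb E|D|^2=2q$, then $D$ has entropy at most $aq$.*

Write $\rho(A)=\sum_{y\in A}e^{-\pi|y|^2/\delta}$. Pairing $y$ with $-y$ gives $\rho(\Lambda_0^*+u)\ge e^{-\pi|u|^2/\delta}\rho(\Lambda_0^*)$. Integrating over the Voronoi cell of $\Lambda_0^*$ yields
$$\delta^{q/2}\ge e^{-\pi C_0^2q/\delta}\rho(\Lambda_0^*).$$
By Poisson summation,
$$\sum_{y\in\Lambda_0}e^{-\pi\delta|y|^2}=\delta^{-q/2}\rho(\Lambda_0^*)\le e^{\pi C_0^2q/\delta}.$$
Gibbs' inequality now bounds the entropy by $\pi\delta\,\mathbb E|D/\delta|^2+\pi C_0^2q/\delta\le aq$.

**2)** *States and their measurements.*

A *state* is a nonempty set $Q$ of values together with a partition of $Q$ into *classes*. Expectations are uniform over $Q$.

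Let $M=\mathbb E\operatorname{Cov}(x_s\mid\text{class of }s)$, let $V$ be its range, and put $d=\dim V$. The space $V$ is spanned by differences of codewords within classes, so $\Lambda=V\cap\mathbb Z^p$ has rank $d$. Give $V$ the norm $\|z\|^2=z^TM^+z$, where $M^+$ is the pseudoinverse.

For $t\in Q$, define the trimmed mean
$$\mu(Q,t)=\min_{Z\subseteq Q,\ |Z|\le|Q|/L^2}\ \mathbb E_s\bigl[\,|w_t\cdot x_s|\,\mathbf 1_{s\notin Z}\bigr].$$
It lies in $[\frac12,\Gamma]$. Three quantities are attached to a state:
$$H=\mathbb E_s\ln^+\frac{|\text{class of }s|}{\sqrt N},\qquad U=\mathbb E_t\ln2\mu(Q,t),\qquad \Psi=Bd-2\ln\operatorname{covol}_{\|\cdot\|}\Lambda.$$
Here $\ln^+=\max(\ln,0)$, and $\Psi=0$ when $d=0$.

Clearly $0\le U\le\ln2\Gamma$. The Euclidean covolume of $\Lambda$ is at least 1, and $\ln\det(M|_V)\le\operatorname{tr}M\le p$. Hence $\Psi\le(B+1)p$.

Refining the partition by a label leaves $U$ unchanged and can only decrease $M$ in the semidefinite order. It lowers $H$ by at most the entropy of the label given the class.

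Call a state *reduced* if the following holds for every subspace $V_0\subseteq V$ spanned by lattice vectors: if $V_0$ has codimension $q$, then the image of $\Lambda$ in $V/V_0$ has covolume at most $\Delta^q$ in the quotient norm.

**3)** *Every state has a reduced refinement in which $H$ falls by at most $a$ times the fall in $d$.*

If the state is not reduced, choose a proper $V_0$ that maximizes the $q$th root $\delta$ of the quotient covolume. Then $\delta>\Delta$. By maximality, each further quotient of rank $j$ has covolume at most $\delta^j$. The quotient lattice is therefore $\delta$ times a stable lattice.

Draw $s$ from $Q$, and draw $s'$ from the class of $s$. The image $D$ of $x_s-x_{s'}$ in $V/V_0$ has mean squared norm $2q$. Refine by the label $x_s\bmod V_0$. Its entropy given the class equals the entropy of $D$ given $s'$, which is at most $aq$ by step 1. The dimension falls by at least $q$. Repeat until the state is reduced.

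**4)** *If a state is reduced and a second, primed, state has $V'\subseteq V$, then*
$$\Psi'\le\Psi+\operatorname{tr}(M^+M')-d-(d-d').\tag{3}$$

Let $\lambda_1,\dots,\lambda_{d'}$ be the nonzero eigenvalues of $M^+M'$, and put $q=d-d'$. Measure all covolumes in the norm of the first state. Then
$$\Psi'=Bd'+\sum\ln\lambda_i-2\ln\operatorname{covol}\Lambda',\qquad \operatorname{covol}\Lambda'\ge\Delta^{-q}\operatorname{covol}\Lambda.$$
Thus $\Psi'\le\Psi+\sum\ln\lambda_i-2q$, and $\ln\lambda\le\lambda-1$ gives (3). Taking $V'=0$ also shows that $\Psi\ge2d$ for reduced states.

**5)** *An extremal state.*

Among the finitely many reduced states, choose one that maximizes
$$F=H-a\Psi-4kU.$$
Suppose, for contradiction, that $F>0$. Unprimed symbols now refer to this state.

Take any state with $V'\subseteq V$, and pass to its reduced refinement from step 3. That refinement has objective at most $F$. Apply (3) to it, noting that the last term of (3) pays for the loss in $H$. The result is
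$$a\bigl(d-\operatorname{tr}(M^+M')\bigr)\le H-H'+4k(U'-U).\tag{4}$$
Since $F>0$ and $\Psi\ge d$, inequality (4) also holds for a formal *null state* with $M'=0$ and $H'=U'=0$.

**6)** *For every $t\in Q$ and $z\in V$,*
$$|w_t\cdot z|\le L\,\mu(Q,t)\,\|z\|.\tag{5}$$

Put $\sigma^2=w_t^TMw_t$ and $\mu=\mu(Q,t)$. By Cauchy–Schwarz it suffices to show $\sigma\le L\mu$. Suppose not.

Enlarge the set $Z$ that defines $\mu$ by including all $s$ with $|w_t\cdot x_s|>\sigma^2/(4\mu)$. The enlarged set has probability at most $5/L^2$. Give all values outside it one special label. Label each value inside it by the integer nearest to $(w_t\cdot x_s-\text{class mean})/\sigma$.

The expected absolute value of the integer label, counted as zero outside the set, is at most $3/2$. The label therefore has entropy $O(L^{-2}\ln L)$, which is less than $a/2$.

Refine by this label. The specially labeled values contribute at most $\mu\cdot\sigma^2/(4\mu)$ to $w_t^TM'w_t$. The others contribute at most $\sigma^2/4$. Hence
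$$d-\operatorname{tr}(M^+M')\ge\frac{w_t^T(M-M')w_t}{\sigma^2}\ge\frac12.$$
Since $U'=U$ and $H-H'<a/2$, this contradicts (4).

**7)** *Cutting a large class in numerical order either explains much variance or shrinks the weighted sums.*

Call a class $\omega$ *large* if $|\omega|>\sqrt N$. Cut it into $4^k$ consecutive *blocks* whose sizes differ by at most a factor of 2. Subdivide the first block by repeatedly halving its leftmost part until that part is a single value. Treat the last block likewise from the right.

Call the resulting parts, including the undivided blocks, *pieces*. Adjacent pieces have sizes within an absolute constant factor. The partition of $\omega$ into pieces has entropy at most $k\ln4+O(1)\le2k$.

Let $\bar x$ be the mean codeword of $\omega$, and let $\bar x+z_j$ be that of block $j$. Put
$$h_\omega=\mathbb E_{s\in\omega}\|\text{mean codeword of the piece of }s-\bar x\|^2.$$
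For $k<l\le2k$, group the blocks into disjoint *windows* of $2^l$ consecutive blocks. Choose $l$ uniformly, let $Q'$ be the window containing $t$, and put $R=\mu(Q',t)/\mu(Q,t)$. The claim is that
$$\mathbb E_{t\in\omega,\,l}\ln R\le\frac{C_1L}{k}\sqrt{h_\omega}-1\tag{6}$$
for an absolute constant $C_1$.

Let $t$ lie in block $i$. Every block has weight at most $2^{1-l}\le L^{-2}$ in its window, so block $i$ may be trimmed. On any other block $j$, the sum $w_t\cdot x_s$ has the sign of $j-i$. Blocks $i$ and $j$ share a window only if $2^l>|i-j|$. Therefore
$$\mathbb E_l\,\mu(Q',t)\le\frac4k\sum_{j\ne i}\frac{w_t\cdot(\bar x+z_j)}{j-i}=\frac4k\Bigl(w_t\cdot(Tz)_i+(w_t\cdot\bar x)(T\mathbf 1)_i\Bigr).\tag{7}$$

Suppose $t$ is not one of the two ends of $\omega$. Let $y^-$ and $y^+$ be the mean codewords of the pieces on either side of its piece. Since $w_t\cdot y^-<0<w_t\cdot y^+$, inequality (5) gives
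$$|w_t\cdot\bar x|\le L\,\mu(Q,t)\,g_t,\qquad g_t=\max_\pm\|y^\pm-\bar x\|.$$

Over such $t$, the mean square of $g_t$ is $O(h_\omega)$, because adjacent pieces have comparable sizes. By (1), the mean square of $\|(Tz)_i\|$ is $O(h_\omega)$ and that of $(T\mathbf 1)_i$ is $O(1)$. By (5), (7), and Cauchy–Schwarz, these $t$ contribute $O(L\sqrt{h_\omega}/k)$ to $\mathbb ER$.

For these $t$, use $\ln R\le eR-2$. For the two ends, use $\ln R\le\ln2\Gamma$. Since $2(\ln2\Gamma+2)/\sqrt N\le1$, inequality (6) follows.

**8)** *Conclusion.*

Draw $t$ from $Q$. If its class is large, let the primed state be the window $Q'$ of step 7, partitioned into pieces. Otherwise let it be null. Given the window, $t$ is uniform in it.

Average (4) and split both sides according to the class of $t$. A class that is not large contributes at least 0 on the left and at most 0 on the right. By the variance decomposition, a large class contributes $ah_\omega$ on the left. On the right it contributes at most $2k+4k\,\mathbb E\ln R$. Thus (6) gives
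$$\sum_{\omega\text{ large}}\frac{|\omega|}{|Q|}\Bigl(ah_\omega-4C_1L\sqrt{h_\omega}+2k\Bigr)\le0.$$
Each bracket is at least $2k-4C_1^2L^2/a$, which is positive. So no class is large. But then $H=0$ and $F\le0$, a contradiction.

Hence $F\le0$ for every reduced state. Start with all $N$ values in one class and apply step 3. This gives
$$\tfrac12\ln N-ap-a(B+1)p-4k\ln2\Gamma\le0,$$
and therefore $\ln2\Gamma\ge(\ln N)/(16k)$. □

## Appendix B. Proof of Theorem 2

For a matrix $K$, let $\gamma_2(K)$ be the least value of $\max|x_s|\max|w_t|$ over all factorizations $K_{st}=x_s\cdot w_t$. This is a standard matrix norm, and it dominates every $|K_{st}|$. By orthogonal projection, an optimal factorization exists in dimension $\operatorname{rank}K$.

Call a square matrix a *ladder* if $K_{st}\ge1$ for $s\ge t$ and $K_{st}\le-1$ for $s<t$. Principal submatrices of ladders are ladders. Put $k=\lceil C\sqrt{p\ln p}\,\rceil$ with $C$ large.

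Step 3 below is a discrete form of Eldan's stochastic localization [18]. Step 4 borrows Pisier's method of isolating first-order Fourier coefficients [19].

**1)** *It suffices to show that a ladder $K$ of rank at most $p$ and size $N\ge2e^{38k}$ has a principal submatrix of size at least $Ne^{-38k}$ and norm at most $\gamma_2(K)/2$.*

Indeed, a code gives a ladder of norm at most $\Gamma$, and every ladder has norm at least 1. Iteration then yields $N<2e^{38k(1+\log_2\Gamma)}$.

Rescale so that $\gamma_2(K)=1$, and take a factorization with $x_s,w_t$ in the unit ball of $\mathbb R^p$. From here on, the ladder property is used only through the signs of the entries.

Cut the indices into $2^k$ consecutive blocks $I_i$, each of size at least $N/2^{k+1}$. Choose $l$ uniformly from $\{1,\dots,k\}$, group the blocks into disjoint windows of $2^l$ consecutive blocks, and let $Q$ be a uniformly chosen window. A subscript $Q$ denotes an average over the blocks of $Q$.

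**2)** *If $y_i\in\operatorname{conv}\{x_s:s\in I_i\}$ and $z_i\in\operatorname{conv}\{w_t:t\in I_i\}$ for all $i$, then $\mathbb E_Q|y_Q\cdot z_Q|\le8/k$.*

For $i\ne j$, the product $y_i\cdot z_j$ has the sign of $i-j$. So (1) gives
$$\sum_{i\ne j}\frac{|y_i\cdot z_j|}{|i-j|}\le\pi2^k.$$
The weight of the pair $(i,j)$ in the expectation is $(k2^k)^{-1}\sum2^{-l}$, summed over the levels at which the two blocks share a window. This inner sum is at most $2/|i-j|$ if $i\ne j$, and at most 1 if $i=j$. The expectation is therefore at most $(2\pi+1)/k$.

**3)** *Random tilting moves block means while revealing little information.*

Put $J=4pk$. Choose independent uniform coordinates $c_1,\dots,c_J\in\{1,\dots,p\}$ and independent fair signs $\varepsilon_1,\dots,\varepsilon_J$. In each block, start with the uniform distribution $\nu_0$ and define
$$\nu_j(s)=\nu_{j-1}(s)\Bigl(1+\tfrac12\varepsilon_j\,(x_s-b_{j-1})\cdot e_{c_j}\Bigr).$$
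Here $b_j$ and $A_j$ are the mean and covariance of $x_s$ under $\nu_j$, and $e_c$ is a coordinate vector.

Each $\nu_j$ is a probability distribution, and $b_j-b_{j-1}=\frac12\varepsilon_jA_{j-1}e_{c_j}$. Hence
$$\mathbb E_\varepsilon[\varepsilon_jb_J]=\tfrac12\,\mathbb E_\varepsilon[A_{j-1}]\,e_{c_j}.\tag{8}$$

Under the joint law $2^{-j}\nu_j(s)$, the value $s$ is uniform in the block and $\nu_j$ is its posterior given $\varepsilon_1,\dots,\varepsilon_j$. A sign of mean $\theta$ has relative entropy at most $\theta^2$ with respect to a fair sign. Averaged over $c_j$, the $j$th sign thus carries information at most $\mathbb E\operatorname{tr}A_{j-1}/(4p)\le1/(4p)$ about $s$. On average, all $J$ signs carry at most $k$.

Run the same process on the vectors $w_s$, with the same coordinates and a second string of signs $\varepsilon'$. Write $B_j$ for its covariances. All blocks share $c$, $\varepsilon$, and $\varepsilon'$. Let $\bar A_j$ and $\bar B_j$ denote the covariances averaged over the signs and over the blocks of $Q$.

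**4)** *If $j$ is uniform in $\{0,\dots,J-1\}$ and $D=\lceil\log_2k\rceil$, then*
$$\mathbb E_{j,c,Q}\operatorname{tr}(\bar A_j\bar B_j)\le18D/k^2.$$

Let $y_i(\varepsilon)$ and $z_i(\varepsilon')$ be the final means in block $i$. Take the pairs $(\varepsilon_j,\varepsilon_j')$ independent, each with correlation $\rho$, and put
$$\phi(\rho)=\mathbb E\,[y_Q(\varepsilon)\cdot z_Q(\varepsilon')]=\sum_h\phi_h\rho^h.$$
Fourier expansion and Parseval's identity give $\sum|\phi_h|\le1$. Step 2 gives $|\phi|\le8/k$ on $[-1,1]$.

The truncation of $\phi$ to degree $D$ is therefore bounded by $9/k$ on $[-\frac12,\frac12]$. Bernstein's inequality for its derivative at 0 gives $|\phi_1|\le18D/k$. On the other hand, $c_j$ is independent of $\bar A_{j-1}$ and $\bar B_{j-1}$, so (8) gives
$$\phi_1=\frac1{4p}\sum_{j=0}^{J-1}\mathbb E_{c,Q}\operatorname{tr}(\bar A_j\bar B_j)=k\,\mathbb E_{j,c,Q}\operatorname{tr}(\bar A_j\bar B_j).$$

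**5)** *On a large subset, the centered matrix has small norm.*

Put $\theta=54D/k^2$. By Markov's inequality, $j$, $c$, and $Q$ can be fixed so that two conditions hold. First, $\operatorname{tr}(\bar A_j\bar B_j)\le\theta$. Second, the information carried by the first $j$ signs, summed over the two processes and averaged over the blocks of $Q$, is at most $6k$.

Draw a block $i$ uniformly from $Q$ and draw $s$ uniformly from $I_i$. Generate the two strings of $j$ signs from their conditional laws in step 3, independently given $s$. Let $\omega$ consist of $i$ and both strings.

By conditional independence, the posterior of $s$ given $\omega$ has expected relative entropy at most $6k$ with respect to the uniform distribution on $I_i$. Also
$$\mathbb E\operatorname{Cov}(x_s\mid\omega)\preceq\bar A_j,\qquad \mathbb E\operatorname{Cov}(w_s\mid\omega)\preceq\bar B_j.$$
Let $\bar x$ and $\bar w$ be the posterior means, and set
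$$G=(\bar A_j+\theta I)^{1/2},\qquad u_s=G^{-1}(x_s-\bar x),\qquad v_s=G(w_s-\bar w).$$
Then $\mathbb E|u_s|^2\le p$ and $\mathbb E|v_s|^2\le2\theta$.

By Markov's inequality again, fix $\omega$ so that the relative entropy is at most $18k$ and the posterior mean of $|u_s|^2/p+|v_s|^2/(2\theta)$ is at most 6. The set $S\subseteq I_i$ on which this expression is at most 12 has posterior probability at least $\frac12$. It follows that
$$\tfrac12\ln\frac{|I_i|}{|S|}-\ln2\le18k,$$
so $|S|\ge|I_i|e^{-36k}/4$. On $S$, the choice of $k$ gives
$$\max|u_s|\max|v_t|\le12\sqrt{2p\theta}\le\tfrac1{12}.$$

**6)** *Conclusion.*

For $s,t\in S$,
$$K_{st}=u_s\cdot v_t+x_s\cdot\bar w+\bar x\cdot w_t-\bar x\cdot\bar w.$$
Divide $[-1,1]$ into 12 equal intervals. There is a subset $S'$ of size at least $|S|/144\ge Ne^{-38k}\ge2$ on which each of $x_s\cdot\bar w$ and $\bar x\cdot w_s$ stays in a single interval.

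On $S'\times S'$, the matrix $K$ is then a constant plus a matrix of norm at most $\frac1{12}+\frac1{12}+\frac1{12}=\frac14$. Since $K$ takes both signs there, the constant is at most $\frac14$ in absolute value. The submatrix thus has norm at most $\frac12$, as step 1 requires. □

## References

[1] S. I. Gallant, "Perceptron-based learning algorithms," *IEEE Trans. Neural Networks*, vol. 1, pp. 179–191, 1990.

[2] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Math. Theory of Automata*, 1962.

[3] J. Myhill and W. H. Kautz, "On the size of weights required for linear-input switching functions," *IRE Trans. Electron. Comput.*, vol. EC-10, 1961.

[4] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[5] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

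[6] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp, "Estimating the optimal margins of embeddings in Euclidean half spaces," *Machine Learning*, vol. 51, 2003.

[7] S. Srinivasan and A. Yehudayoff, "The discrepancy of greater-than," arXiv:2309.08703, 2023.

[8] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Mach. Learn. Res.*, vol. 3, 2002.

[9] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, "Is dimensionality a barrier for retrieval models?" arXiv:2605.23556, 2026.

[10] O. Weller *et al.*, "On the theoretical limitations of embedding-based retrieval," arXiv:2508.21038, 2025.

[11] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in *Proc. ACM Symp. Theory of Computing*, 2013.

[12] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

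[13] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[14] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

[15] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, vol. 199, 2024.

[16] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, vol. 35, 2025.

[17] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[18] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.
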